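# A short proof of the central limit theorem for the $L^p$-deviation of the variance estimator of a smoothed diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a diffusion with Lipschitz drift and a deterministic, continuous, positive diffusion coefficient, observed after smoothing at scale $\varepsilon$. Doukhan and León (2004) proved a central limit theorem for the centered $L^p$-deviation of a kernel estimator with window $h$, built from an even function $G$ of the derivative of the smoothed path. We give a short proof, in which one elementary limit theorem is applied first at scale $\varepsilon$ and then at scale $h$. No Berry–Esseen bound, Hermite expansion or invariance principle is needed. The proof requires only $h\to0$, $\varepsilon/h\to0$, and a Gaussian moment of $G$ of order $2p$ instead of $4p$.

**Mathematics Subject Classification.** 60F05, 60J60, 62G20, 62M05.

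**Keywords and phrases.** Diffusion coefficient, kernel estimator, $L^p$-deviation, Stein–Tikhomirov method.

## 1. Introduction and main results

A diffusion recorded by an instrument is often seen only through local averages of its path. Its diffusion coefficient can still be estimated, and a global test on this coefficient calls for the limit law of a distance between the estimator and its target. Doukhan and León [7] found this law for the $L^p$ distance. The purpose of this note is to prove their theorem more simply. We first recall the setting.

Let $T=[-a,1+a]$ with $a>0$, let $W$ be the canonical Brownian motion on $T$, and let $X$ solve
$$dX_t=\sigma(t)\,dW_t+b(X_t)\,dt,\qquad X_{-a}=x_0\in\mathbb R. \tag{1}$$
Here $b$ is Lipschitz and $\sigma$ is continuous and positive on $T$. The margin $a$, implicit in [7], is there because the estimator looks slightly beyond $[0,1]$.

Let $\varphi$ and $K$ be continuous symmetric probability densities supported in $[-\frac12,\frac12]$. One observes $X_\varepsilon(u)=\int\varphi(x)X_{u-\varepsilon x}\,dx$, whose normalized derivative is
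$$U_\varepsilon(u)=\frac{\sqrt\varepsilon}{\|\varphi\|_2}\dot X_\varepsilon(u)=\frac1{\sqrt\varepsilon\,\|\varphi\|_2}\int\varphi\Big(\frac{u-s}\varepsilon\Big)\,dX_s .$$
If $\varphi$ is not $C^1$, we take a jointly measurable version of the last integral, and the derivative is understood almost everywhere.

Throughout, $(Z,Z_r)$ is a Gaussian pair with standard marginals and correlation $r$. Given an even Borel function $G$, the function $\alpha(t)=\mathbb EG(\sigma(t)Z)$ is estimated on $[0,1]$ by
$$\widehat\alpha_\varepsilon(t)=\frac1h\int K\Big(\frac{t-u}h\Big)G(U_\varepsilon(u))\,du,\qquad h=h(\varepsilon).$$
Fix $p\ge1$. With the norm taken in $L^p[0,1]$, put
$$\beta_\varepsilon=\sqrt{h/\varepsilon}\,\big(\widehat\alpha_\varepsilon-\mathbb E\widehat\alpha_\varepsilon\big),\qquad D_{p,\varepsilon}=\frac1{\sqrt h}\big(\|\beta_\varepsilon\|_p^p-\mathbb E\|\beta_\varepsilon\|_p^p\big).$$

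The pointwise limit law of $\beta_\varepsilon$ is due to Berzin-Joseph, León and Ortega [3], and Soulier [12] treated $p=2$ for a wavelet estimator. For density estimators and their relatives, $L^p$-deviations have been studied by strong approximation (Csörgő and Horváth [6], Lopuhaä and Musta [11]) and by Poissonization (Beirlant and Mason [2], Giné, Mason and Zaitsev [8]).

To describe the limit, set $\rho=\varphi\star\varphi/\|\varphi\|_2^2$ and $\Gamma=K\star K/\|K\|_2^2$, where norms of kernels are taken over $\mathbb R$. Define
$$R(t,z)=\operatorname{Cov}\big(G(\sigma(t)Z),G(\sigma(t)Z_{\rho(z)})\big),\qquad \Sigma^2(t)=\|K\|_2^2\int_{-1}^1R(t,z)\,dz,$$
and, for a continuous function $c$ on $[0,1]$,
$$\tau^2(c)=\int_0^1\!\!\int_{-1}^1\operatorname{Cov}\big(|\Sigma(t)Z+c(t)|^p,\ |\Sigma(t)Z_{\Gamma(w)}+c(t)|^p\big)\,dw\,dt .$$

**Theorem 1.** *In the above setting, assume that $h\to0$ and $\varepsilon/h\to0$ as $\varepsilon\to0$. Assume also that $\mathbb E|G(\bar\sigma Z)|^{2p}<\infty$ for some constant $\bar\sigma$ such that $\sigma\le\bar\sigma$ on a neighbourhood of $[0,1]$. Then*
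$$D_{p,\varepsilon}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_p^2),\qquad \Sigma_p^2=\tau^2(0)=\int_{-1}^1\operatorname{Cov}\big(|Z|^p,|Z_{\Gamma(w)}|^p\big)\,dw\int_0^1\Sigma^{2p}(t)\,dt .$$
*More generally, if deterministic Borel functions $c_\varepsilon$ converge uniformly on $[0,1]$ to a continuous function $c$, then*
$$\frac1{\sqrt h}\big(\|\beta_\varepsilon+c_\varepsilon\|_p^p-\mathbb E\|\beta_\varepsilon+c_\varepsilon\|_p^p\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau^2(c)\big). \tag{2}$$

**Remark.** This contains Theorem 1 of [7]. By Mehler's formula, $\Sigma^2(t)$ is the series (11) of that paper, so the limits agree. The assumptions there are that, for some $q\ge4$,
$$\varepsilon/h^{2(1-1/q)}\to0\qquad\text{and}\qquad \mathbb E|G(\sigma(t)Z)|^{pq}<\infty\quad(0\le t\le1).$$
The first implies $\varepsilon/h\to0$. For the second, let $\sigma_1=\max_{[0,1]}\sigma$ and choose $\bar\sigma\in(\sigma_1,\sqrt2\,\sigma_1)$. The law of $\bar\sigma Z$ has a square integrable density with respect to that of $\sigma_1Z$, so the Cauchy–Schwarz inequality gives our moment condition.

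Taking for $c_\varepsilon$ the normalized bias yields the limit law of the deviation from $\alpha$ itself.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that $\sigma$ is $C^2$ and that $h^5/\varepsilon\to\gamma\in[0,\infty)$. Then, with $c(t)=\frac12\sqrt\gamma\,\alpha''(t)\int x^2K(x)\,dx$,*
$$\frac1{\sqrt h}\Big(\frac h\varepsilon\Big)^{p/2}\big(\|\widehat\alpha_\varepsilon-\alpha\|_p^p-\mathbb E\|\widehat\alpha_\varepsilon-\alpha\|_p^p\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau^2(c)\big).$$

**Remarks.** This corresponds to relation (14) and Theorem 2 of [7]. In the variance printed in that theorem, the factor $\Sigma^{2p}(t)$ has been taken out of the covariance, so $c(t)$ should there be read as $c(t)/\Sigma(t)$.

Like the two theorems of [7], ours center the deviation at its expectation. Replacing this expectation by an explicit constant, as is done in the remarks and the test of [7], is a separate question which we do not treat.

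The only earlier proof of the limit theorem for $D_{p,\varepsilon}$ that we know is the original one. It computes the variance through a quantitative Gaussian approximation of $\beta_\varepsilon$, using Shergin's Berry–Esseen bound, a vector form of Rio's Lindeberg method and Hermite expansions. It then applies a central limit theorem for $m$-dependent arrays. To remove the drift, it uses an invariance principle and a covariance estimate involving $G'$.

All these steps are replaced here by Lemma 2 below. The variance of $D_{p,\varepsilon}$ is an integral of bounded covariances over a fixed rectangle. Its limit therefore follows from uniform integrability and the convergence in law of the pairs $(\beta_\varepsilon(t),\beta_\varepsilon(t+hw))$, without any rate. Lemma 2 at scale $\varepsilon$ gives this convergence, and Lemma 2 at scale $h$ gives the theorem. The lemma allows an arbitrary integrable weight, so it also absorbs the Girsanov density.

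Several ingredients are borrowed. The finite range of dependence at both scales is observed in [7], and the combination of Girsanov's theorem with stable convergence is used in [3, 7]. Lemma 2 is a mixing limit theorem in Rényi's sense (see [1]). Its proof adapts the method of Stein [13] and Tikhomirov [14], in a form close to Bolthausen's [4]. Using parity to cancel the effect of a drift is standard in high-frequency statistics (see [9]).

Section 2 states four lemmas. The theorems are deduced from them in Section 3, and the lemmas are proved in Section 4.

## 2. Some facts on local functionals

We write $\|\cdot\|_{L^r}$ for norms of random variables and abbreviate "uniformly integrable" to u.i.

Call a random variable *even on* an interval $I$ if, almost surely, it is a measurable function of the increments of $W$ in $I$ and is unchanged when $W$ is replaced by $-W$. Let $J\subset T$ be an interval of length $\ell$, and let $0<\delta\le\ell$. A jointly measurable real process $(\xi(t))_{t\in J}$ is *$\delta$-local* if each $\xi(t)$ is even on
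$$I_t=[t-\delta/2,\,t+\delta/2]\cap T.$$
We extend $\xi$ by zero outside $J$ and set
$$S(\xi)=\frac1{\sqrt{\ell\delta}}\int_J\big(\xi(t)-\mathbb E\xi(t)\big)\,dt .$$

**Lemma 1** (moments). *Let $r\ge2$. There is a constant $C_r$, depending only on $r$, such that every $\delta$-local process bounded in $L^r$ satisfies*
$$\|S(\xi)\|_{L^r}\le C_r\sup_t\|\xi(t)\|_{L^r}. \tag{3}$$
*If, over a family of triples $(\xi,J,\delta)$ and all $t$, the variables $|\xi(t)|^r$ are u.i., then so are the variables $|S(\xi)|^r$.*

**Lemma 2** (weighted central limit theorem). *Let $\xi_\varepsilon$ be $\delta_\varepsilon$-local on an interval of length $\ell_\varepsilon$, where $\delta_\varepsilon/\ell_\varepsilon\to0$. Assume that the variables $\xi_\varepsilon(t)^2$ are u.i. and that $\operatorname{Var}S(\xi_\varepsilon)\to v$. Then, for every integrable functional $L$ of $W$ and every real $\lambda$,*
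$$\mathbb E\big[Le^{i\lambda S(\xi_\varepsilon)}\big]\to e^{-\lambda^2v/2}\,\mathbb EL .$$

A superscript $0$ marks the objects of the model with $b\equiv0$, such as $X^0_t=x_0+\int_{-a}^t\sigma\,dW$. We always take $\varepsilon$ so small that $\varepsilon\le h$, that $[-h,1+h]\subset T$, and that $\sigma\le\bar\sigma$ on this interval. Since $G$ is even, the process
$$g_\varepsilon(u)=G(U^0_\varepsilon(u)),\qquad -h/2\le u\le1+h/2,$$
is $\varepsilon$-local. Consequently
$$\beta^0_\varepsilon(t)=\frac1{\sqrt{h\varepsilon}}\int K\Big(\frac{u-t}h\Big)\big(g_\varepsilon(u)-\mathbb Eg_\varepsilon(u)\big)\,du,\qquad 0\le t\le1, \tag{4}$$
is $2h$-local.

**Lemma 3** (the scale $\varepsilon$). *Under the assumptions of Theorem 1, the variables $|g_\varepsilon(u)|^{2p}$ and $|\beta_\varepsilon^0(t)|^{2p}$ are u.i. Moreover, for $0<t<1$ and $|w|\le2$,*
$$\big(\beta^0_\varepsilon(t),\beta^0_\varepsilon(t+hw)\big)\xrightarrow{\mathcal D}\Sigma(t)\,(Z,Z_{\Gamma(w)}).$$

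**Lemma 4** (the drift). *Let $I=[s,s+\delta]\subset T$, and let $F$ denote a measurable functional of the increments of a path in $I$.*

*(a) There is a random variable $\Lambda_I>0$ of mean one such that $\mathbb EF(X)=\mathbb E[\Lambda_IF(X^0)]$ for all $F\ge0$.*

*(b) There are constants $C,\delta_0>0$, independent of $I$ and $F$, with the following property. If $\delta\le\delta_0$ and $F(X^0)$ is square integrable and even on $I$, then $F(X)$ is integrable and*
$$|\mathbb EF(X)-\mathbb EF(X^0)|\le C\delta\,\|F(X^0)\|_{L^2}.$$

## 3. Proofs of the theorems

### 3.1. Proof of Theorem 1: case $b\equiv0$

The process $\xi_\varepsilon(t)=|\beta_\varepsilon^0(t)+c_\varepsilon(t)|^p$ is $2h$-local on $[0,1]$, and its squares are u.i. by Lemma 3. The statistic in (2) is
$$D^0_\varepsilon(c_\varepsilon):=\frac1{\sqrt h}\int_0^1\big(\xi_\varepsilon(t)-\mathbb E\xi_\varepsilon(t)\big)\,dt=\sqrt2\,S(\xi_\varepsilon).$$
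By locality,
$$\operatorname{Var}D^0_\varepsilon(c_\varepsilon)=\int_0^1\!\!\int_{-2}^2\operatorname{Cov}\big(\xi_\varepsilon(t),\xi_\varepsilon(t+hw)\big)\,dw\,dt .$$
The integrand is uniformly bounded. For $0<t<1$, Lemma 3 and uniform integrability show that it converges to the covariance in the definition of $\tau^2(c)$. That covariance vanishes for $|w|\ge1$, where $\Gamma(w)=0$. Hence the variance tends to $\tau^2(c)$, and Lemma 2 gives
$$\mathbb E\big[Le^{i\lambda D^0_\varepsilon(c_\varepsilon)}\big]\to e^{-\lambda^2\tau^2(c)/2}\,\mathbb EL\qquad\text{for every integrable }L. \tag{5}$$
Taking $L=1$ proves (2) when $b\equiv0$. $\square$

### 3.2. Proof of Theorem 1: the general case

By Lemma 4(a) with $I=T$, the laws of $X$ and $X^0$ are equivalent. The estimator is therefore the same functional $\widehat\alpha_\varepsilon(t;x)$ of the path $x$ in both models. We apply Lemma 4(b) once at each scale.

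At scale $\varepsilon$, it shows that $\mathbb E|G(U_\varepsilon(u))|$ is bounded and that $\mathbb EG(U_\varepsilon(u))=\mathbb Eg_\varepsilon(u)+O(\varepsilon)$, uniformly in $u$. Thus
$$\sup_{0\le t\le1}\big|\mathbb E\widehat\alpha_\varepsilon(t)-\mathbb E\widehat\alpha^0_\varepsilon(t)\big|=O(\varepsilon). \tag{6}$$
Define
$$F_t(x)=\Big|\sqrt{h/\varepsilon}\,\big(\widehat\alpha_\varepsilon(t;x)-\mathbb E\widehat\alpha_\varepsilon(t)\big)+c_\varepsilon(t)\Big|^p .$$
Then
$$F_t(X)=|\beta_\varepsilon(t)+c_\varepsilon(t)|^p,\qquad F_t(X^0)=|\beta^0_\varepsilon(t)+\tilde c_\varepsilon(t)|^p,$$
where $\tilde c_\varepsilon$ is deterministic and $\tilde c_\varepsilon=c_\varepsilon+O(\sqrt{h\varepsilon})$ by (6). In particular $\tilde c_\varepsilon\to c$ uniformly.

At scale $h$, Lemmas 3 and 4(b) give $\mathbb EF_t(X)=\mathbb EF_t(X^0)+O(h)$, uniformly in $t$. So the statistic in (2) equals $\Psi_\varepsilon(X)+O(\sqrt h)$, where
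$$\Psi_\varepsilon(x)=\frac1{\sqrt h}\int_0^1\big(F_t(x)-\mathbb EF_t(X^0)\big)\,dt .$$
Since $\Psi_\varepsilon(X^0)=D^0_\varepsilon(\tilde c_\varepsilon)$, Lemma 4(a) and (5) yield
$$\mathbb Ee^{i\lambda\Psi_\varepsilon(X)}=\mathbb E\big[\Lambda_Te^{i\lambda D_\varepsilon^0(\tilde c_\varepsilon)}\big]\to e^{-\lambda^2\tau^2(c)/2}.\qquad\square$$

**Remark.** The Girsanov step in [7] treats $D_{p,\varepsilon}$ as a fixed functional of the path, although the two expectations in its definition depend on $b$. Lemma 4(b) is used here only to account for this dependence. If both expectations are kept at their driftless values, the result follows at once from (5) with $L=\Lambda_T$. That version extends, by conditioning, to any random initial value independent of $W$.

### 3.3. Proof of Theorem 2

Since $\mathbb EG(\bar\sigma Z)^2<\infty$, the Cauchy–Schwarz inequality gives $\int|G(x)|e^{-x^2/(2v)}dx<\infty$ for $0<v<2\bar\sigma^2$. Differentiating the Gaussian density shows that $A(v)=\mathbb EG(\sqrt v\,Z)$ is smooth on this range. Hence $\alpha=A\circ\sigma^2$ is $C^2$ near $[0,1]$.

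The variance of $U_\varepsilon^0(u)$ is a weighted average of $\sigma^2$ over $[u-\varepsilon/2,u+\varepsilon/2]$, so $\mathbb Eg_\varepsilon(u)=\alpha(u)+O(\varepsilon)$. By (6), Taylor's formula and the symmetry of $K$,
$$\mathbb E\widehat\alpha_\varepsilon(t)-\alpha(t)=\frac{h^2}2\alpha''(t)\int x^2K(x)\,dx+o(h^2)+O(\varepsilon)$$
uniformly on $[0,1]$. Therefore $c_\varepsilon=\sqrt{h/\varepsilon}\,(\mathbb E\widehat\alpha_\varepsilon-\alpha)$ converges uniformly to $c$, and (2) is the claim. $\square$

## 4. Proofs of the lemmas in Section 2

### 4.1. Proof of Lemma 1

We use the Marcinkiewicz–Zygmund inequality [5, Section 10.3] in the following form: for independent centered variables $Y_1,\dots,Y_n$ and $r\ge2$,
$$\|Y_1+\dots+Y_n\|_{L^r}\le B_r\sqrt n\,\max_k\|Y_k\|_{L^r}.$$
With $\bar\xi=\xi-\mathbb E\xi$, write
$$S(\xi)=\frac1{\sqrt{\ell\delta}}\int_0^\delta\sum_{k\in\mathbb Z}\bar\xi(s+k\delta)\,ds .$$
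For each $s$ the summands are independent, and at most $2\ell/\delta$ of them are nonzero. Minkowski's inequality now gives (3).

For the second assertion, split $\xi$ into the two $\delta$-local processes $\xi\mathbf 1_{|\xi|\le M}$ and $\xi\mathbf 1_{|\xi|>M}$. Apply (3) with exponent $2r$ to the first and with exponent $r$ to the second. For any event $E$, Hölder's inequality gives
$$\|S(\xi)\mathbf 1_E\|_{L^r}\le C_{2r}M\,\mathbb P(E)^{1/(2r)}+C_r\sup_t\big\|\xi(t)\mathbf 1_{|\xi(t)|>M}\big\|_{L^r}.$$
This is uniformly small if we first take $M$ large and then $\mathbb P(E)$ small. $\square$

### 4.2. Proof of Lemma 2

Drop the index $\varepsilon$, and put $S=S(\xi)$ and $\eta=\delta/\ell$. It suffices to prove, without assuming that the variance converges, that
$$\Delta(S,L):=\mathbb E[Le^{i\lambda S}]-e^{-\lambda^2\mathbb ES^2/2}\,\mathbb EL\to0 .$$

*Two reductions.* The quantity $\Delta$ is linear in $L$ and bounded by $2\mathbb E|L|$. We may therefore take $L=\exp(i\int f\,dW)$ with $f$ a real step function, because these variables span a dense subspace of $L^1$. Indeed, by Fourier uniqueness, a bounded variable orthogonal to all of them has zero conditional expectation given any finite set of values of $W$, and so vanishes.

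For such $L$ we have $|\Delta(S,L)-\Delta(S',L)|\le2|\lambda|\,\|S-S'\|_{L^2}$. By (3) and uniform integrability, replacing $\xi$ by $\xi\mathbf 1_{|\xi|\le M}$ changes $\Delta$ by an amount that tends to zero as $M\to\infty$, uniformly in $\varepsilon$. We may thus assume that the processes $\xi$ are uniformly bounded and, after subtracting their means, centered.

*The differential equation.* Let $\psi(\lambda)=\mathbb E[Le^{i\lambda S}]$, so that
$$\psi'(\lambda)=\frac i{\sqrt{\ell\delta}}\int_J\mathbb E\big[L\,\xi(t)e^{i\lambda S}\big]\,dt. \tag{7}$$
All the $O$-bounds below are deterministic, and uniform in $t$ and in $\lambda$ on bounded sets. Put
$$S_t=\frac1{\sqrt{\ell\delta}}\int_{t-\delta}^{t+\delta}\xi(s)\,ds=O(\sqrt\eta).$$
Expanding $e^{-i\lambda S_t}$ gives
$$e^{i\lambda S}=e^{i\lambda(S-S_t)}+i\lambda S_te^{i\lambda S}+O(\eta). \tag{8}$$

Let $N_t=\int_{I_t}f\,dW$. Both $S-S_t$ and $Le^{-iN_t}$ depend only on increments outside $I_t$, so they are jointly independent of $(\xi(t),N_t)$. Since $\xi(t)$ is centered and even, while $\sin N_t$ is odd,
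$$\big|\mathbb E\big[L\,\xi(t)e^{i\lambda(S-S_t)}\big]\big|\le\big|\mathbb E\big[\xi(t)e^{iN_t}\big]\big|=\big|\mathbb E\big[\xi(t)(\cos N_t-1)\big]\big|=O(\delta).$$
This is $O(\eta)$, because $\ell\le1+2a$. Insert (8) in (7) and use $\ell/\sqrt{\ell\delta}=\eta^{-1/2}$ to obtain
$$\psi'(\lambda)=-\lambda\,\mathbb E\big[LVe^{i\lambda S}\big]+O(\sqrt\eta),\qquad V=\frac1{\sqrt{\ell\delta}}\int_J\xi(t)S_t\,dt .$$

By locality, $\mathbb EV=\mathbb ES^2$. The process $\xi(t)S_t$ is $3\delta$-local and is $O(\sqrt\eta)$, so (3) gives $\|V-\mathbb EV\|_{L^2}=O(\sqrt\eta)$. Hence
$$\psi'(\lambda)=-\lambda\,(\mathbb ES^2)\,\psi(\lambda)+O(\sqrt\eta),\qquad\psi(0)=\mathbb EL .$$
Multiplying by $e^{\lambda^2\mathbb ES^2/2}$ and integrating yields $\Delta(S,L)=O(\sqrt\eta)$, which tends to zero. $\square$

### 4.3. Proof of Lemma 3

The process $U_\varepsilon^0$ is centered Gaussian, with
$$\operatorname{Cov}\big(U^0_\varepsilon(u),U^0_\varepsilon(u+\varepsilon z)\big)=\frac1{\|\varphi\|_2^2}\int\varphi(x)\varphi(x+z)\,\sigma^2(u-\varepsilon x)\,dx. \tag{9}$$
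Its variance lies between $\min_T\sigma^2$ and $\bar\sigma^2$. The density of $U^0_\varepsilon(u)$ is therefore at most $\bar\sigma/\min_T\sigma$ times that of $\bar\sigma Z$, and the variables $|g_\varepsilon(u)|^{2p}$ are u.i. By (4) and Lemma 1, with $\ell=h$ and $\delta=\varepsilon$, so are the variables $|\beta_\varepsilon^0(t)|^{2p}$.

Fix $t\in(0,1)$, and let $u\to t$ and $\varepsilon\to0$. Then (9) tends to $\sigma^2(t)\rho(z)$. For $z\ne0$ we have $0\le\rho(z)<1$, because $\varphi$ differs from its translate by $z$. The density of the pair in (9) thus converges pointwise to that of $\sigma(t)(Z,Z_{\rho(z)})$. By Scheffé's lemma the laws converge in total variation, and this convergence persists when $G$ is applied to each coordinate. Uniform integrability then gives
$$\operatorname{Cov}\big(g_\varepsilon(u),g_\varepsilon(u+\varepsilon z)\big)\to R(t,z),\qquad z\neq0. \tag{10}$$

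For real $\mu,\nu$, put $k(x)=\mu K(x)+\nu K(x-w)$. By (4),
$$\mu\beta^0_\varepsilon(t)+\nu\beta_\varepsilon^0(t+hw)=\sqrt6\,S(\xi),$$
where $\xi(u)=k\big(\frac{u-t}h\big)g_\varepsilon(u)$ is $\varepsilon$-local on $[t-3h,t+3h]$. The variance of this variable is
$$\int_{-3}^3\!\int_{-1}^1k(x)\,k\Big(x+\frac\varepsilon hz\Big)\operatorname{Cov}\big(g_\varepsilon(t+hx),g_\varepsilon(t+hx+\varepsilon z)\big)\,dz\,dx .$$
By (10) and bounded convergence, it tends to
$$\|k\|_2^2\int_{-1}^1R(t,z)\,dz=\big(\mu^2+2\mu\nu\,\Gamma(w)+\nu^2\big)\Sigma^2(t).$$
Lemma 2 with $L=1$ and the Cramér–Wold device complete the proof. $\square$

### 4.4. Proof of Lemma 4

(a) We use Girsanov's theorem in the following form [10, Chapter 3, Theorem 5.1 and Corollary 5.14]. Let $\theta$ be progressively measurable, and suppose that $I$ is a finite union of intervals on each of which $\mathbb E\exp(\frac12\int\theta_u^2\,du)<\infty$. Put
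$$Q=\int_I\theta_u^2\,du,\qquad Y=\int_I\theta_u\,dW_u-\frac Q2,\qquad\Lambda_I=e^Y .$$
Then $\mathbb E\Lambda_I=1$, and $W-\int_{-a}^{\,\cdot}\mathbf 1_I(u)\theta_u\,du$ is a Brownian motion under $\Lambda_I\cdot\mathbb P$.

Let $\widetilde X$ equal $X$ up to time $s$, and set $\widetilde X_u=X_s+X_u^0-X_s^0$ for $u\in I$. Take $\theta_u=b(\widetilde X_u)/\sigma(u)$. By Gronwall's lemma,
$$\sup_I|\theta|\le\Theta:=C\big(1+\sup_T|X^0|\big),$$
with $C$ independent of $I$. As $X^0$ is a deterministically time-changed Brownian motion, $\mathbb Ee^{\kappa\Theta^2}<\infty$ for some $\kappa>0$. So the theorem applies.

Under $\Lambda_I\cdot\mathbb P$, the process $\widetilde X$ solves (1) up to time $s+\delta$, driven by the new Brownian motion. It therefore has the law of $X$ up to that time. Its increments in $I$ are those of $X^0$, which proves (a).

(b) Take $\delta_0=\kappa/28$. We claim that
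$$\|\Lambda_I-1-N\|_{L^2}\le C\delta,\qquad\text{where } N=b(X_s)\int_I\frac{dW_u}{\sigma(u)} . \tag{11}$$
A stochastic exponential has mean at most one, so the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{4Y}\le\Big(\mathbb Ee^{8\int_I\theta\,dW-32Q}\Big)^{1/2}\big(\mathbb Ee^{28Q}\big)^{1/2}\le\big(\mathbb Ee^{\kappa\Theta^2}\big)^{1/2}.$$
Since $Q\le\delta\Theta^2$, the Burkholder–Davis–Gundy inequality $\mathbb E(\int_I\theta\,dW)^8\le C\,\mathbb EQ^4$ gives $\|Y\|_{L^8}\le C\sqrt\delta$. From $|e^y-1-y|\le y^2(1+e^y)$ we deduce that
$$\|\Lambda_I-1-Y\|_{L^2}\le\|Y\|_{L^8}^2\,\|1+e^Y\|_{L^4}\le C\delta .$$
Since $b$ is Lipschitz, Itô's isometry gives
$$\|Y-N\|_{L^2}\le C\Big(\int_I\mathbb E|X_u^0-X_s^0|^2\,du\Big)^{1/2}+\tfrac12\|Q\|_{L^2}\le C\delta .$$
This proves (11). In particular $\Lambda_I\in L^2$, so $F(X)$ is integrable by (a).

Finally, $b(X_s)$ is independent of the increments of $W$ in $I$, and $F(X^0)\int_I\sigma^{-1}dW$ is an odd function of these increments. Hence $\mathbb E[NF(X^0)]=0$, and (a) gives
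$$\mathbb EF(X)-\mathbb EF(X^0)=\mathbb E\big[(\Lambda_I-1-N)F(X^0)\big].$$
The Cauchy–Schwarz inequality and (11) finish the proof. $\square$

## References

[1] D.J. Aldous and G.K. Eagleson, On mixing and stability of limit theorems. *Ann. Probab.* **6** (1978) 325–331.

[2] J. Beirlant and D.M. Mason, On the asymptotic normality of $L_p$-norms of empirical functionals. *Math. Methods Statist.* **4** (1995) 1–19.

[3] C. Berzin-Joseph, J.R. León and J. Ortega, Non-linear functionals of the Brownian bridge and some applications. *Stoch. Proc. Appl.* **92** (2001) 11–30.

[4] E. Bolthausen, On the central limit theorem for stationary mixing random fields. *Ann. Probab.* **10** (1982) 1047–1050.

[5] Y.S. Chow and H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd edn. Springer, New York (1997).

[6] M. Csörgő and L. Horváth, Central limit theorems for $L_p$-norms of density estimators. *Probab. Theory Related Fields* **80** (1988) 269–291.

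[7] P. Doukhan and J.R. León, Asymptotics for the $L^p$-deviation of the variance estimator under diffusion. *ESAIM: PS* **8** (2004) 132–149.

[8] E. Giné, D.M. Mason and A.Yu. Zaitsev, The $L_1$-norm density estimator process. *Ann. Probab.* **31** (2003) 719–768.

[9] J. Jacod and P. Protter, *Discretization of Processes*. Springer, Heidelberg (2012).

[10] I. Karatzas and S.E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd edn. Springer, New York (1991).

[11] H.P. Lopuhaä and E. Musta, Central limit theorems for the $L_p$-error of smooth isotonic estimators. arXiv:1805.12430 (2018).

[12] P. Soulier, Non-parametric estimation of the diffusion coefficient of a diffusion process. *Stoch. Anal. Appl.* **16** (1998) 185–200.

[13] C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. II (1972) 583–602.

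[14] A.N. Tikhomirov, On the rate of convergence in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** (1981) 790–809.
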